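\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Fro}[1]{\lVert #1 \rVert_F}

\title{Learning a Structured Karhunen--Lo\`eve Transform from One Observation:\\
Minimax Rates for Well-Conditioned Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Karhunen--Lo\`eve transform (KLT) of an $M$-dimensional source is ordinarily estimated from a number of observations proportional to $M$. We study Gaussian sources whose covariance is an unknown function $R=f(A)$ of an unknown generator $A$. The generator lies in a known $d$-dimensional space of real symmetric matrices, some member of which has simple spectrum. The condition number of $R$ is at most a given $\kappa$, and $f$ is otherwise arbitrary. We prove that minimizing a regularized log-energy of $N\ge1$ observations gives a transform whose expected high-resolution coding penalty against the true KLT is at most $(4\sqrt{MD}+8\kappa D)/N$ nats per vector, where $D=30\,d\log(2MN\kappa)$. The rate is sharp: for large $M$, $d\ge2$, $N\le M^2$ and $2\le\kappa\le\sqrt{M/(d\log M)}$, the minimax penalty for the worst generator space has exact order $\sqrt{Md\log M}/N$. For fixed $\kappa\ge2$, a single observation achieves a vanishing penalty per coordinate, uniformly over generator spaces, if and only if $d\log M=o(M)$. The double-commutator pencil applied to the sample covariance can require a number of observations proportional to $M$ already for $d=2$ and $\kappa=3$. The upper bound rests on an inequality for negative Gaussian moments in terms of principal minors, and it extends to misspecified covariances with leading constant one. As an application, for bounded $\kappa$ we select a nearly matched symmetry group from one observation, out of any library of $e^{o(M)}$ multiplicity-free groups that contains one.
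\end{abstract}

\section{Introduction}\label{sec:intro}

The Karhunen--Lo\`eve transform is the best orthonormal basis for high-resolution coding of a Gaussian source, but it has to be learned from data. A fixed transform needs no data, and it is optimal only for the covariances that it happens to diagonalize. Thornton~\cite{thornton} proposed a course between the two. One fixes a $d$-dimensional space $\mathcal B$ of candidate generators, finds the member that comes closest to commuting with the covariance, and uses its eigenbasis. The cosine, prolate and Hahn transforms arise in this way, from covariances of the form $R=f(A)$ with $A\in\mathcal B$.

The practical promise of this proposal is that structure can replace data. In the experiments of~\cite{thornton}, a transform built from two generators matches the energy compaction of the full-data KLT after five to twenty observations, in dimensions up to $256$. The accompanying theory does not account for this. It passes through the error of the sample covariance, and so it needs the number $N$ of observations to exceed the dimension $M$. A count of parameters does not settle the matter either. The generator has $d$ coefficients, but the unknown function $f$ contributes $M$ eigenvalues, and one observation consists of only $M$ numbers.

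This paper determines how many observations are needed. We measure an orthonormal basis $U=(u_1,\dots,u_M)$ by its coding penalty
\begin{equation}\label{eq:penalty}
C(U)=\tfrac12\sum_{k=1}^M\log\bigl(u_k^\top Ru_k\bigr)-\tfrac12\log\det R .
\end{equation}
This is the excess high-resolution rate, in nats per vector, of coding in $U$ instead of the KLT~\cite{huang}. A badly matched basis has a penalty of order $M$. We show that for well-conditioned covariances, in the parameter range of Theorem~\ref{thm:minimax}, the minimax penalty for the worst generator space is of order
\begin{equation}\label{eq:rate}
\frac{\sqrt{M\,d\log M}}{N}.
\end{equation}
Thus one observation is enough to find a nearly optimal basis when $d\log M=o(M)$, although it does not determine any eigenvalue consistently. The unknown eigenvalues do have a cost, since \eqref{eq:rate} is much larger than the parametric rate $d/N$.

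The estimator is simple. For one observation $x$ it minimizes a slightly regularized version of $\sum_k\log|\langle u_k,x\rangle|$ over the eigenbases of $\mathcal B$. Up to an additive constant that does not depend on $U$, this sum is an unbiased estimate of $C(U)$. The difficulty is that in a wrong basis its terms are dependent and unbounded below, and the minimizer seeks out their most favorable fluctuation. We control this by an inequality for negative Gaussian moments (Section~\ref{sec:moment}). The inequality involves the multi-information among randomly chosen groups of coefficients, which Section~\ref{sec:penalty} compares with $C(U)$. Sections~\ref{sec:finite} and~\ref{sec:generators} derive the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:pencil} examines the estimator of~\cite{thornton}, and Section~\ref{sec:groups} treats blind group matching.

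\subsection{Scope and contributions}

The observations are independent, real, centered and Gaussian throughout. We estimate the basis and not the eigenvalues, and the results concern sample size and not running time. The log-energy criterion is classical. The contributions are the following guarantees and limits.

\begin{enumerate}
\item \emph{An oracle inequality from one observation onward.} For any covariance of condition number at most $\kappa$, the log-energy minimizer competes with the best candidate, with leading constant one. The candidates may form a finite library (Theorem~\ref{thm:finite}) or the eigenbases of a generator space containing a matrix with simple spectrum (Theorem~\ref{thm:main}). No spectral gap and no regularity of $f$ is assumed.

\item \emph{The minimax rate.} For large $M$, $d\ge2$, $N\le M^2$ and $2\le\kappa\le\sqrt{M/(d\log M)}$, the worst-case rate is \eqref{eq:rate}, including the logarithm. The lower bound holds even for estimators that may output any orthonormal basis (Theorem~\ref{thm:minimax}).

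\item \emph{The role of conditioning.} For rules that select from a finite library, the term proportional to $\kappa$ is in general necessary, up to a factor $\log\kappa$ (Proposition~\ref{prop:kappa}). A blockwise refinement avoids this term, at the price of a number of observations that grows like $\sqrt{d\log(MN\kappa)}$ (Corollary~\ref{cor:twostage}).

\item \emph{A separation from the sample pencil.} There is a matched instance with $d=2$ and $\kappa=3$ on which the estimator of~\cite{thornton} has a penalty of order $M$ until $N$ is of order $M$ (Proposition~\ref{prop:pencil}).

\item \emph{Blind group matching.} For bounded $\kappa$, one observation selects from $L$ multiplicity-free groups one whose relative asymmetry is at most a constant times the smallest, plus $O(\sqrt{\log L/M})$ (Theorem~\ref{thm:groups}).
\end{enumerate}

\subsection{Related work}

\emph{Matched generators and group selection.} The generator model and the double-commutator pencil come from~\cite{thornton,thorntonpoly}. Selecting a symmetry group from one snapshot is posed as an open problem in~\cite{thorntonad}, where a spectral-concentration statistic is conjectured to achieve it. We use a different statistic and do not decide that conjecture. An oracle inequality for group selection by held-out likelihood appears in~\cite{thorntonshrink}, with remainder terms of order $\sqrt{\log L/N}$ and $M^2/N$.

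\emph{Best-basis methods.} The log-energy cost and its reading as a search for an approximate KLT go back to Coifman and Wickerhauser~\cite{coifman}. Mallat, Papanicolaou and Zhang~\cite{mallat}, and Donoho, Mallat, von Sachs and Samuelides~\cite{donoho}, estimate locally stationary covariances from few realizations by selecting a local cosine basis. These are the closest statistical precedents. They smooth or pool the coefficient variances, which requires a regularity that we do not assume.

\emph{Likelihood methods and structured eigenvectors.} The log-energy is the Gaussian profile likelihood, as in common principal components~\cite{flury} and in the separation of nonstationary sources~\cite{pham}. With $N$ fixed and $M$ growing, our problem has incidental parameters in the sense of Neyman and Scott~\cite{neyman}. Convergence of adaptive transform coders as $N\to\infty$ is studied in~\cite{goyal}. Segarra et al.~\cite{segarra} recover a graph operator from estimated covariance eigenvectors. Cai, Li and Ma~\cite{cai} obtain metric-entropy rates for a structured principal subspace in spiked models, whereas our target is a whole basis.

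\emph{Negative Gaussian moments.} Wei~\cite{wei}, and Genest, Ouimet and Richards~\cite{genest}, bound mixed negative moments using a Laplace representation, which we also use. Their upper bounds involve Cholesky pivots. For equal exponents such a bound depends only on the determinant, so it cannot tell two orthonormal bases apart. Theorem~\ref{thm:moment} retains all principal minors. Its proof removes one variable of a polynomial at a time, in the spirit of Gurvits~\cite{gurvits}.

\emph{Statistical tools.} Passing from an exponential moment to a risk bound in a weaker divergence follows Barron and Cover~\cite{barron} and Zhang~\cite{zhang}. The lower bound uses the random-sign mixture method of Ingster~\cite{ingster}.

\section{The Coding Penalty and Its Sector Refinement}\label{sec:penalty}

Let $M\ge2$, and let $R$ be a real positive-definite $M\times M$ matrix with condition number $\kappa(R)$. We observe independent vectors $x_1,\dots,x_N\sim\mathcal N(0,R)$ and set $\widehat R=N^{-1}\sum_nx_nx_n^\top$. Logarithms are natural, $\|\cdot\|$ is the operator or Euclidean norm, and $c,c'$ denote positive absolute constants that may change between statements. For a matrix $\Sigma$ and an index set $J$, the principal submatrix is $\Sigma_J$, with $\det\Sigma_\varnothing=1$.

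For $U\in O(M)$ put $R^U=U^\top RU$, and let $K^U$ be the correlation matrix of $R^U$. Its eigenvalues lie in $[1/\kappa(R),\kappa(R)]$ and sum to $M$. With $\varphi(x)=x-1-\log x$ we have
\begin{equation}\label{eq:phi}
C(U)=\tfrac12\tr\varphi(K^U),\qquad \frac{(x-1)^2}{2\max(1,x)}\le\varphi(x)\le\frac{(x-1)^2}{x}.
\end{equation}
Let $\Pi_U$ be the Frobenius-orthogonal projection onto the matrices that are diagonal in the basis $U$.

\begin{lemma}[Penalty and off-diagonal energy]\label{lem:frob}
If $\kappa(R)\le\kappa$, then
\[
\frac{\Fro{R-\Pi_UR}^2}{4\kappa\|R\|^2}\le C(U)\le\frac{\kappa^3\Fro{R-\Pi_UR}^2}{2\|R\|^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $C(U)$ lies between $\Fro{K^U-\I}^2/(4\kappa)$ and $\kappa\Fro{K^U-\I}^2/2$. Each off-diagonal entry of $K^U$ is that of $R^U$ divided by a number in $[\|R\|/\kappa,\|R\|]$.
\end{proof}

\begin{definition}[Sector penalty]
For $0<s<1$, let $J$ contain each of $1,\dots,M$ independently with probability $s$. The sector penalty of $U$ is
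\begin{equation}\label{eq:Cs}
C_s(U)=\frac1{2s}\,\E_J\log\det R^U_J-\frac12\log\det R .
\end{equation}
\end{definition}

For $s=1/m$ this has a direct meaning. Assign the coefficients independently and uniformly to $m$ sectors. Then $C_{1/m}(U)$ is the expected multi-information among the sectors. As in~\cite[Section~4]{thornton}, it is the coding penalty that remains after each sector has been diagonalized separately. For sectors of a fixed size $b$, the corresponding quantity is
\[
C^{(b)}(U)=\frac{M}{2b}\binom Mb^{-1}\sum_{|J|=b}\log\det R^U_J-\frac12\log\det R .
\]

\begin{lemma}[Monotonicity]\label{lem:szasz}
We have $C=C^{(1)}\ge C^{(2)}\ge\dots\ge C^{(M)}=0$, and $C_s=\E\,C^{(1+\beta)}$ with $\beta\sim\mathrm{Bin}(M-1,s)$. In particular $0\le C_s\le C$, and $C_s$ is nonincreasing in $s$.
\end{lemma}

\begin{proof}
The chain of inequalities is Sz\'asz's inequality for principal minors~\cite[Section~17.9]{cover}. The formula follows by conditioning on $|J|$ in \eqref{eq:Cs} and using $b\binom Mb=M\binom{M-1}{b-1}$.
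\end{proof}

The converse comparison depends only on the largest eigenvalue of the correlation matrix.

\begin{theorem}[Sparse sectors capture the penalty]\label{thm:compare}
For every $U\in O(M)$ and $0<s<1$,
\[
C_s(U)\ge\bigl(1-2s\|K^U\|\bigr)\,C(U).
\]
\end{theorem}

\begin{proof}
Write $K=K^U$, $\rho=\|K\|\ge1$ and $H=K-\I$, so that $H$ has zero diagonal. Separating the diagonal of $R^U$ in \eqref{eq:Cs} gives
\[
C_s(U)=C(U)-\frac1{2s}\,\E_J\tr\varphi(K_J).
\]
It therefore suffices to show that $\E_J\tr\varphi(K_J)\le2\rho s^2\tr\varphi(K)$. We use the following identity and its integral over $t$:
\begin{equation}\label{eq:resolvent}
\frac1{x+t}=\frac1{1+t}-\frac{x-1}{(1+t)^2}+\frac{(x-1)^2}{(x+t)(1+t)^2},\qquad
\varphi(x)=\int_0^\infty\frac{(x-1)^2}{x+t}\,\frac{dt}{(1+t)^2}.
\end{equation}
Let $G=(K+t\I)^{-1}$, let $h_k$ be the $k$th column of $H$, and let $P$ be the coordinate projection onto $J$. By the Schur complement formula, $(K_J+t\I)^{-1}\preceq G_J$. Hence
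\[
\tr\bigl(H_J(K_J+t\I)^{-1}H_J\bigr)\le\sum_k\mathbf 1_{\{k\in J\}}\,(Ph_k)^\top G\,(Ph_k).
\]
Since $H_{kk}=0$, the vector $Ph_k$ is independent of the event $\{k\in J\}$. The expectation of the right side is therefore
\[
s^3\tr(HGH)+s^2(1-s)\sum_jG_{jj}(H^2)_{jj}.
\]
We integrate this against $dt/(1+t)^2$. The first term gives $s^3\tr\varphi(K)$. For the second, \eqref{eq:resolvent} and $H_{jj}=0$ give $G_{jj}=(1+t)^{-1}+(1+t)^{-2}(HGH)_{jj}$, so
\[
\int_0^\infty\frac{G_{jj}\,dt}{(1+t)^2}\le\frac12+\varphi(K)_{jj}.
\]
Now $(H^2)_{jj}\le2\rho\,\varphi(K)_{jj}$ by \eqref{eq:phi}, and also $(H^2)_{jj}=(K^2)_{jj}-1\le\rho-1$. Together these give $(H^2)_{jj}\bigl(\tfrac12+\varphi(K)_{jj}\bigr)\le(2\rho-1)\varphi(K)_{jj}$. Therefore
\[
\E_J\tr\varphi(K_J)\le s^2\bigl(s+(1-s)(2\rho-1)\bigr)\tr\varphi(K)\le2\rho s^2\tr\varphi(K).\qedhere
\]
\end{proof}

\section{A Negative-Moment Inequality}\label{sec:moment}

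The \emph{log-energy} of a basis is
\[
S(U)=\tfrac12\sum_{k=1}^M\log\bigl(u_k^\top\widehat Ru_k\bigr).
\]
Its lower tail is governed by negative moments of the empirical variances. From now on $a=N/2$, and $Y$ is a random variable distributed as $\chi^2_N/N$.

\begin{theorem}[Negative moments and principal minors]\label{thm:moment}
Let $y_1,\dots,y_M$ be the diagonal entries of the sample covariance of $N\ge1$ independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$. For $0<s<1$ and $J$ as in \eqref{eq:Cs},
\begin{equation}\label{eq:moment}
\E\prod_{k=1}^My_k^{-sa}\le\bigl(\E\,Y^{-sa}\bigr)^M\exp\bigl(-a\,\E_J\log\det\Sigma_J\bigr).
\end{equation}
\end{theorem}

\begin{proof}
For a polynomial $p(t)=\sum_Jp_J\prod_{k\in J}t_k$ with all $p_J>0$, put
\[
\mathcal F_M(p)=\int_{(0,\infty)^M}p(t)^{-a}\prod_kt_k^{sa-1}\,dt .
\]
We claim that $\mathcal F_M(p)\le B^M\exp(-a\,\E_J\log p_J)$, where $B=\int_0^\infty t^{sa-1}(1+t)^{-a}dt<\infty$. This is trivial for $M=0$. For $M\ge1$ write $p=q_0+t_Mq_1$, with $q_0,q_1$ polynomials in the other variables. Rescaling $t_M$ gives
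\[
\int_0^\infty(q_0+t_Mq_1)^{-a}\,t_M^{sa-1}\,dt_M=B\,q_0^{-(1-s)a}q_1^{-sa}.
\]
H\"older's inequality in the remaining variables yields
\[
\mathcal F_M(p)\le B\,\mathcal F_{M-1}(q_0)^{1-s}\,\mathcal F_{M-1}(q_1)^{s}.
\]
The coefficients of $q_0$ are the $p_J$ with $M\notin J$, and those of $q_1$ are the $p_J$ with $M\in J$. The claim follows by induction.

Now take $p(t)=\det(\I+\Sigma\diag(t))$, whose coefficients are $p_J=\det\Sigma_J$. We have
\[
\E\exp\Bigl(-a\sum_kt_ky_k\Bigr)=p(t)^{-a},\qquad y^{-sa}=\gamma\int_0^\infty t^{sa-1}e^{-aty}\,dt,
\]
with $\gamma=a^{sa}/\Gamma(sa)$. By Tonelli's theorem the left side of \eqref{eq:moment} equals $\gamma^M\mathcal F_M(p)$. The case $M=1$, $\Sigma=1$ shows that $\gamma B=\E\,Y^{-sa}$.
\end{proof}

In a KLT basis, $S(U)$ fluctuates at the scale $\sqrt{M/N}$. The leading part of this fluctuation can be removed by subtracting a random quantity that is the same for all bases. Define
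\[
T(U)=S(U)-\tfrac12\log\det R-\tfrac12\bigl(\tr(R^{-1}\widehat R)-M\bigr)-\tfrac M2\,\E\log Y .
\]
The function $T$ cannot be computed from the data, but it has the same minimizers as $S$.

\begin{lemma}[The centered log-energy]\label{lem:centered}
For every $U\in O(M)$ we have $\E\,T(U)=C(U)$, and for $0<s\le\frac12$,
\begin{equation}\label{eq:expmoment}
\E\exp\bigl(sN\,[\,C_s(U)-T(U)\,]\bigr)\le\exp(Ms^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $y_k=u_k^\top\widehat Ru_k$. The first statement holds because $y_k/(u_k^\top Ru_k)$ is distributed as $Y$ and $\E\tr(R^{-1}\widehat R)=M$.

Multiplying the density of the sample by $\exp(sa\tr(R^{-1}\widehat R))$ gives $(1-s)^{-aM}$ times the density of a sample with covariance $R/(1-s)$. By homogeneity,
\[
\E\Bigl[e^{sa\tr(R^{-1}\widehat R)}\prod_ky_k^{-sa}\Bigr]=(1-s)^{-a(1-s)M}\,\E\prod_ky_k^{-sa}.
\]
Apply Theorem~\ref{thm:moment} with $\Sigma=R^U$. Since $sNC_s(U)=a\,\E_J\log\det R^U_J-sa\log\det R$, all determinants cancel. The left side of \eqref{eq:expmoment} is thus at most $e^{M\Lambda(s)}$, where
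\[
\Lambda(s)=\log\E\,Y^{-sa}-a(1-s)\log(1-s)-sa+sa\,\E\log Y .
\]
Here $\Lambda(0)=\Lambda'(0)=0$. We also have $\E\,Y^{-sa}=a^{sa}\Gamma(a(1-s))/\Gamma(a)$, and
\[
(\log\Gamma)''(x)=\sum_{j\ge0}(x+j)^{-2}\le x^{-1}+x^{-2}.
\]
It follows that
\[
\Lambda''(s)=a^2(\log\Gamma)''\bigl(a(1-s)\bigr)-\frac a{1-s}\le\frac1{(1-s)^2}.
\]
Hence $\Lambda(s)\le-\log(1-s)-s\le s^2$ for $s\le\frac12$.
\end{proof}

The right side of \eqref{eq:expmoment} involves neither $R$ nor $N$. This is why the bounds below decay like $1/N$ and remain valid at $N=1$.

\section{Selection from a Finite Library}\label{sec:finite}

\begin{theorem}[Log-energy selection]\label{thm:finite}
Let $\mathcal U$ be a library of $L\ge2$ orthonormal bases, put $D=\log L$, and let $\widehat U$ minimize $S$ over $\mathcal U$. Let $R\succ0$ and $N\ge1$ be arbitrary, and write $C_\ast=\min_{U\in\mathcal U}C(U)$.
\begin{enumerate}[leftmargin=2.4em]
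\item[(i)] For every $0<s\le\frac12$,
\begin{equation}\label{eq:sectorbound}
\E\,C_s(\widehat U)\le C_\ast+\frac1N\Bigl(\frac Ds+Ms\Bigr).
\end{equation}
\item[(ii)] If $\|K^U\|\le\rho$ for all $U\in\mathcal U$, which always holds with $\rho=\kappa(R)$, then
\begin{equation}\label{eq:scalarbound}
\E\,C(\widehat U)\le C_\ast+\frac{4\sqrt{D\,(M+2\rho NC_\ast)}+8\rho D}{N}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\widehat V$ be any data-dependent member of $\mathcal U$. By Jensen's inequality and Lemma~\ref{lem:centered},
\[
\exp\bigl(sN\,\E[C_s(\widehat V)-T(\widehat V)]\bigr)\le\sum_{U\in\mathcal U}\E\exp\bigl(sN[C_s(U)-T(U)]\bigr)\le Le^{Ms^2}.
\]
Taking logarithms gives
\begin{equation}\label{eq:anyrule}
\E\,C_s(\widehat V)\le\E\,T(\widehat V)+\frac1N\Bigl(\frac{\log L}s+Ms\Bigr).
\end{equation}
If $U_\ast$ attains $C_\ast$, then $\E\,T(\widehat U)\le\E\,T(U_\ast)=C_\ast$. This proves \eqref{eq:sectorbound}.

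(ii) Let $s\le1/(4\rho)$ and $W=M+2\rho NC_\ast$. Theorem~\ref{thm:compare} gives $C\le(1+4\rho s)C_s$ on $\mathcal U$, and $1+4\rho s\le2$. By \eqref{eq:sectorbound},
\[
\E\,C(\widehat U)\le(1+4\rho s)C_\ast+\frac2N\Bigl(\frac Ds+Ms\Bigr)=C_\ast+\frac2N\Bigl(\frac Ds+Ws\Bigr).
\]
Take $s=\min\{1/(4\rho),\sqrt{D/W}\}$. Then $D/s\le4\rho D+\sqrt{DW}$ and $Ws\le\sqrt{DW}$.
\end{proof}

\begin{remark}[A bound with no conditioning hypothesis]\label{rem:free}
The rule does not depend on $s$ or $\rho$. Suppose that the library contains a KLT of $R$, and that $m$ is an integer with $2\le m\le\sqrt{M/D}$. Then \eqref{eq:sectorbound} with $s=\sqrt{D/M}$, together with Lemma~\ref{lem:szasz}, gives
\[
\E\,C_{1/m}(\widehat U)\le\frac{2\sqrt{MD}}N,
\]
whatever the eigenvalues of $R$ are.
\end{remark}

\section{Selection from a Generator Space}\label{sec:generators}

\begin{definition}[Generator space and its transforms]
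A generator space is a linear space $\mathcal B$ of real symmetric $M\times M$ matrices that contains a matrix with simple spectrum. Its transform family $\mathcal U(\mathcal B)\subseteq O(M)$ is the closure of the set of eigenbases of its simple-spectrum members, with columns ordered by increasing eigenvalue.
\end{definition}

Any linear space of symmetric matrices becomes a generator space after one matrix is adjoined. Moreover, every $A\in\mathcal B$ is diagonalized by some member of $\mathcal U(\mathcal B)$. Indeed, if $A_0\in\mathcal B$ has simple spectrum, then so does $A+tA_0$ for all but finitely many $t$, and we may take a limit point of its eigenbases as $t\to0$. Hence $\mathcal U(\mathcal B)$ contains a KLT of every covariance $f(A)$ with $A\in\mathcal B$.

\subsection{Covering the transform family}

Eigenvectors can turn arbitrarily fast near an eigenvalue crossing, so a grid on the coefficients of $A$ need not cover $\mathcal U(\mathcal B)$. We use an algebraic count instead.

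\begin{lemma}[Covering without spectral gaps]\label{lem:cover}
Let $\mathcal B$ be a generator space of dimension $d$, and let $0<\eta\le1$. There is a set $\mathcal V\subseteq\mathcal U(\mathcal B)$ with at most $(10M^5/\eta)^{d+1}$ members such that every $U\in\mathcal U(\mathcal B)$ has some $V\in\mathcal V$ with
\begin{equation}\label{eq:close}
\Fro{u_ku_k^\top-v_kv_k^\top}\le\eta\qquad\text{for all }k .
\end{equation}
\end{lemma}

\begin{proof}
Parametrize $\mathcal B$ linearly as $A(z)$, $z\in\mathbb R^d$. Let $\chi$ be the characteristic polynomial of $A(z)$, with roots $\mu_1\le\dots\le\mu_M$. Where the spectrum is simple, the spectral projections
\[
P_k(z)=\adj(\mu_k\I-A(z))/\chi'(\mu_k)
\]
are continuous in $z$. Fix such a point $z_0$. Let $\mathcal T$ be the intersection of $[-1,1]$ with a translate of $(\eta/M)\mathbb Z$ that avoids all entries of all $P_k(z_0)$. Then $|\mathcal T|\le3M/\eta$. Define
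\[
q(z)=\prod_{k=1}^M\Bigl[\chi'(\mu_k)\prod_{i,j}\prod_{t\in\mathcal T}\bigl(\adj(\mu_k\I-A(z))_{ij}-t\,\chi'(\mu_k)\bigr)\Bigr].
\]
This expression is symmetric in the $\mu_k$, so it is a polynomial in $z$. Each factor is homogeneous of degree $M-1$ in $(\mu_k,z)$, so $\deg q\le M^2(1+3M^3/\eta)\le4M^5/\eta$. Since $q(z_0)\ne0$, the set $\{q\ne0\}$ is dense.

By Milnor's theorem~\cite{milnor}, a real algebraic set in $\mathbb R^{d+1}$ defined by a polynomial of degree $n$ has at most $n(2n-1)^d$ connected components. Applied to $\{(z,y):y\,q(z)=1\}$, it shows that $\{q\ne0\}$ has at most $(10M^5/\eta)^{d+1}$ components. On each component the spectrum is simple, and every entry of every $P_k$ lies in $[-1,1]\setminus\mathcal T$. Each entry therefore varies by at most $\eta/M$ on the component.

Let $\mathcal V$ consist of one eigenbasis from each component. Then \eqref{eq:close} can be met for all eigenbases arising from $\{q\ne0\}$. It extends to $\mathcal U(\mathcal B)$ by density, because $\mathcal V$ is finite and \eqref{eq:close} is a closed condition.
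\end{proof}

\subsection{The main upper bound}

Over a continuum of bases the log-energy can equal $-\infty$, since a basis vector can be made orthogonal to the data. We therefore use
\[
S_\eta(U)=\tfrac12\sum_{k=1}^M\log\bigl(u_k^\top\widehat Ru_k+\eta\tr\widehat R\bigr).
\]

\begin{theorem}[Learning the matched transform]\label{thm:main}
Let $\mathcal B$ be a generator space of dimension $d$, let $N\ge1$ and $\kappa\ge1$, and put
\[
\eta=(2MN\kappa)^{-9},\qquad D=30\,d\log(2MN\kappa).
\]
Let $\widehat U\in\mathcal U(\mathcal B)$ be any measurable choice that minimizes $S_\eta$ to within $1/N$. Then for every $R$ with $\kappa(R)\le\kappa$, both conclusions of Theorem~\ref{thm:finite} hold with this $D$ and $\mathcal U=\mathcal U(\mathcal B)$. In particular, if also $R=f(A)$ for some $A\in\mathcal B$ and some function $f$, then
\begin{equation}\label{eq:main}
\E\,C(\widehat U)\le\frac{4\sqrt{MD}+8\kappa D}{N}.
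\end{equation}
\end{theorem}

\begin{proof}
Write $Q=2MN\kappa\ge4$. The set $\mathcal V$ of Lemma~\ref{lem:cover} has $|\mathcal V|\le Q^{14(d+1)}\le Q^{28d}$. Let $\widehat V\in\mathcal V$ satisfy \eqref{eq:close} for $\widehat U$, and let $U_\ast$ attain $C_\ast$ on the compact set $\mathcal U(\mathcal B)$.

\emph{The penalties of $\widehat U$ and $\widehat V$ are close.} Column signs do not affect any of the quantities involved. After adjusting them, \eqref{eq:close} gives $\|\widehat U-\widehat V\|\le\sqrt M\,\eta$. Hence $\|R^{1/2}\widehat Uz\|\le(1+\sqrt{M\kappa}\,\eta)\|R^{1/2}\widehat Vz\|$ for all $z$, that is,
\[
R^{\widehat U}\preceq(1+\sqrt{M\kappa}\,\eta)^2R^{\widehat V}.
\]
This ordering passes to principal submatrices. Since $\E|J|=sM$, we obtain
\[
C_s(\widehat U)\le C_s(\widehat V)+M\sqrt{M\kappa}\,\eta\le C_s(\widehat V)+1/N .
\]

\emph{Regularization costs little at $U_\ast$.} For a column $u$ of $U_\ast$, put $Y=u^\top\widehat Ru/u^\top Ru$ and $Z=\tr\widehat R/u^\top Ru$. Then $\E Z\le M\kappa$. By convexity, $\E\,Y^{-1/3}\le\E|g|^{-2/3}<3$ for a standard normal $g$. The bound $\log(1+x)\le4x^{1/4}$ and H\"older's inequality give
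\[
\E\log(1+\eta Z/Y)\le4(\eta\,\E Z)^{1/4}\bigl(\E\,Y^{-1/3}\bigr)^{3/4}\le12\,Q^{-2}.
\]
Summing over the columns, $\E\,S_\eta(U_\ast)-\E\,S(U_\ast)\le6MQ^{-2}\le1/N$.

\emph{Conclusion.} By \eqref{eq:close}, $\widehat v_k^\top\widehat R\widehat v_k\le\widehat u_k^\top\widehat R\widehat u_k+\eta\tr\widehat R$. Therefore
\[
S(\widehat V)\le S_\eta(\widehat U)\le S_\eta(U_\ast)+1/N,
\]
and so $\E\,T(\widehat V)\le C_\ast+2/N$. Applying \eqref{eq:anyrule} to the library $\mathcal V$ yields
\[
\E\,C_s(\widehat U)\le C_\ast+\frac1N\Bigl(\frac{28\,d\log Q}{s}+Ms+3\Bigr)\le C_\ast+\frac1N\Bigl(\frac Ds+Ms\Bigr).
\]
This is \eqref{eq:sectorbound}, and \eqref{eq:scalarbound} follows from it exactly as before. For \eqref{eq:main} take $C_\ast=0$ and $\rho=\kappa$.
\end{proof}

Since $S_\eta$ is continuous, the tolerance $1/N$ allows $\widehat U$ to be the eigenbasis of an actual simple-spectrum generator in $\mathcal B$.

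\subsection{Ill-conditioned sources}

The sector bound \eqref{eq:sectorbound} does not involve $\kappa$ for a finite library, and it involves only $\log\kappa$ for a generator space. A second batch of observations turns it into a bound on the ordinary penalty.

\begin{corollary}[Blockwise refinement]\label{cor:twostage}
In the setting of Theorem~\ref{thm:finite} or Theorem~\ref{thm:main}, let $b=\lceil\sqrt D\rceil$, and suppose that $b\le M$ and $N\ge4b$. From $2N$ observations one can construct a randomized orthonormal basis $\widetilde U$, not necessarily a candidate, with
\[
\E\,C(\widetilde U)\le2C_\ast+\frac{10M\sqrt D}{N}.
\]
\end{corollary}

\begin{proof}
Compute $\widehat U$ from the first $N$ observations. Partition its columns uniformly at random into sectors of fixed sizes between $b$ and $2b-1$. Within each sector, rotate to an eigenbasis of the sample covariance of the other $N$ observations. The penalty of the resulting basis $\widetilde U$ is the multi-information among the sectors plus the sum of the penalties within them.

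Averaged over the partition, the multi-information is at most $C^{(b)}(\widehat U)$, by Lemma~\ref{lem:szasz}. Take $s=b/(2M)$ in that lemma. Markov's inequality gives $\mathbb P(1+\beta\le b)\ge\frac12$, so $C^{(b)}\le2C_s$. By \eqref{eq:sectorbound}, the expected multi-information is at most $2C_\ast+(4MD/b+b)/N$.

Now consider a sector of size $n$, with covariance $\Sigma$ and sample covariance $\widehat\Sigma$. Applying $\log x\le x-1$ twice shows that the penalty of an eigenbasis of $\widehat\Sigma$ is at most
\[
\tfrac12\bigl(\tr(\widehat\Sigma^{-1}\Sigma)-n+\log\det(\Sigma^{-1}\widehat\Sigma)\bigr)\le\tfrac12\tr\bigl(\widehat\Sigma^{-1}\Sigma+\Sigma^{-1}\widehat\Sigma\bigr)-n .
\]
The inverse Wishart mean is $\E\,\widehat\Sigma^{-1}=N\Sigma^{-1}/(N-n-1)$. Hence the last expression has expectation $n(n+1)/(2(N-n-1))\le2bn/N$. The sectors contribute at most $2bM/N$ in total. The result follows from $\sqrt D\le b\le2\sqrt D$.
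\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}

For two orthonormal bases define
\[
\Delta(U,V)^2=M-\sum_{j,k}\langle u_j,v_k\rangle^4=M-\tr(\Pi_U\Pi_V).
\]
This is half the squared Hilbert--Schmidt distance between $\Pi_U$ and $\Pi_V$, so $\Delta$ obeys the triangle inequality. In this section an estimator is any possibly randomized map from the $N$ observations to $O(M)$.

\subsection{The cost of unknown eigenvalues}

We draw the eigenvalues at random from $\{1-\varepsilon,1+\varepsilon\}$. A wrong basis then costs about $\varepsilon^2$ per coordinate, while the data carry only about $N^2\varepsilon^4$ nats per coordinate about the basis.

\begin{theorem}[Lower bound from a packing]\label{thm:lower}
Let $U_1,\dots,U_L$, with $L\ge2$, satisfy $\Delta(U_i,U_j)^2\ge M/10$ for $i\ne j$. For every $N\ge1$ and every estimator $\widehat V$ there is a covariance $R$, diagonal in some $U_i$ and with $\kappa(R)\le2$, such that
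\[
\E\,C(\widehat V)\ge c\,\frac{\sqrt{M\min\{M,\log L\}}}{N}.
\]
\end{theorem}

\begin{proof}
Put $D=\min\{M,\log L\}$ and $\varepsilon^2=\sqrt{D/M}/(600N)$. Draw $i$ uniformly, and draw independent uniform signs $\xi_1,\dots,\xi_M$. With $u_k$ the columns of $U_i$, set
\[
R=\I+\varepsilon\,\Xi,\qquad\Xi=\sum_k\xi_ku_ku_k^\top .
\]
Then $\kappa(R)\le2$ and $\|R\|\le2$. By Lemma~\ref{lem:frob}, it suffices to prove that $\E\Fro{\Xi-\Pi_{\widehat V}\Xi}^2\ge M/600$.

\emph{The index cannot be identified.} Let $P_i$ be the law of the data given $i$, and let $P_0$ be its law under $R=\I$. Write $p_\alpha$ for the density of $\mathcal N(0,1+\alpha)$. For $|\alpha|,|\alpha'|<1$, a direct integration gives $\int p_\alpha p_{\alpha'}/p_0=(1-\alpha\alpha')^{-1/2}$. In the basis $U_i$, the $M$ coordinates of the sample are independent under both laws. Therefore
\[
\E_{P_0}\Bigl(\frac{dP_i}{dP_0}\Bigr)^2=\Bigl[\frac{(1-\varepsilon^2)^{-a}+(1+\varepsilon^2)^{-a}}2\Bigr]^M
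=\Bigl[(1-\varepsilon^4)^{-a/2}\cosh\bigl(a\operatorname{artanh}\varepsilon^2\bigr)\Bigr]^M .
\]
The last bracket is at most $\exp(a\varepsilon^4+2a^2\varepsilon^4)\le\exp(N^2\varepsilon^4)$. Hence the second moment is at most $L^{1/2}$.

Let $\widehat\imath$ index a basis nearest to $\widehat V$ in the distance $\Delta$. Two applications of the Cauchy--Schwarz inequality give
\[
\mathbb P(\widehat\imath=i)\le\frac1L\sum_{j=1}^L\bigl(L^{1/2}P_0(\widehat\imath=j)\bigr)^{1/2}\le L^{-1/4}<0.85 .
\]
When $\widehat\imath\ne i$, the triangle inequality gives $\Delta(U_i,\widehat V)^2\ge M/40$. Thus $\E\,\Delta(U_i,\widehat V)^2\ge M/300$.

\emph{The signs remain nearly uniform.} Given $i$ and the data, the $\xi_k$ are independent. Let $m_k$ be their conditional means, and let $q_\pm=p_{\pm\varepsilon}^{\otimes N}$. Then
\[
\E\,m_k^2=\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le\int\bigl(\sqrt{q_+}-\sqrt{q_-}\bigr)^2=2\bigl(1-(1-\varepsilon^2)^{N/4}\bigr)\le N\varepsilon^2\le\frac1{600}.
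\]
Put $w_k=\Fro{u_ku_k^\top-\Pi_{\widehat V}(u_ku_k^\top)}^2$. These numbers lie in $[0,1]$ and sum to $\Delta(U_i,\widehat V)^2$. Condition on $i$, on the data and on $\widehat V$. A second moment is at least the corresponding variance, so the conditional expectation of $\Fro{\Xi-\Pi_{\widehat V}\Xi}^2$ is at least
\[
\sum_k(1-m_k^2)\,w_k\ge\Delta(U_i,\widehat V)^2-\sum_km_k^2 .
\]
The expectation of the right side is at least $M/300-M/600=M/600$.
\end{proof}

By Theorem~\ref{thm:compare}, the same lower bound, with half the constant, holds for $C_s$ whenever $s\le\frac18$.

\subsection{Generator spaces with many transforms}

\begin{proposition}[Packing of eigenbases]\label{prop:packing}
For all sufficiently large $M$ and all $2\le d\le M$, some generator space of dimension at most $d$ contains $L\ge\exp(c\,d\log M)$ simple-spectrum matrices whose eigenbases satisfy $\Delta^2\ge M/10$ pairwise.
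\end{proposition}

\begin{proof}
\emph{Case $d\le\sqrt M$: rotated Krawtchouk bases.} In dimension $n$, let $A_z$ be diagonal with entries $j-\frac{n-1}2$ for $0\le j<n$. Let $A_x$ be symmetric tridiagonal, with zero diagonal and off-diagonal entries $\frac12\sqrt{j(n-j)}$ for $1\le j<n$. These are two of the spin matrices of the $n$-dimensional irreducible representation of $SU(2)$. The matrix $\cos\theta\,A_z+\sin\theta\,A_x$ is the conjugate of $A_z$ by a rotation through $\theta$. Let $U_\theta$ be its eigenbasis.

Under conjugation, the $n\times n$ matrices split orthogonally into the irreducible representations of spins $\ell=0,\dots,n-1$. The diagonal matrices are spanned by the zero-weight vectors, one for each $\ell$. The matrix coefficient of a unit zero-weight vector under the rotation is the Legendre polynomial $P_\ell(\cos\theta)$~\cite[Chapter~III]{vilenkin}. Consequently
\[
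\tr(\Pi_{U_\theta}\Pi_{U_{\theta'}})=\sum_{\ell=0}^{n-1}P_\ell\bigl(\cos(\theta-\theta')\bigr)^2 .
\]
Let $q=\lceil M^{1/4}\rceil$, and use the angles $\pi j/(2q)$ with $0\le j<q$. Distinct angles have $|\sin(\theta-\theta')|\ge1/q$. Bernstein's inequality states that $P_\ell(\cos\theta)^2\le2/(\pi\ell\sin\theta)$ for $\ell\ge1$ and $0<\theta<\pi$~\cite[Theorem~7.3.3]{szego}. It bounds the sum by $1+q(1+\log n)$. For $\sqrt M\le n\le M$ and $M$ large, this is at most $n/2$, so $\Delta(U_\theta,U_{\theta'})^2\ge n/2$.

Put $b=\lfloor d/2\rfloor$ and $m=2\lfloor M/(2b)\rfloor\ge M/(2b)\ge\sqrt M$. Split $\mathbb R^M$ into $b-1$ blocks of size $m$ and a last block of size at least $m$. Give each block its own pair $A_z,A_x$, and choose one of the $q$ angles in each block. Since $m$ is even, only the last block can have the eigenvalue zero. A generic scaling of the blocks therefore gives a matrix with simple spectrum.

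At most $2^bq^{b/2}$ choices of angles differ from a given choice in fewer than $b/2$ blocks. A greedy selection thus yields at least $(\sqrt q/2)^b\ge\exp(c\,d\log M)$ choices that differ pairwise in at least $b/2$ blocks. Because $\Delta^2$ is additive over blocks, they satisfy $\Delta^2\ge bm/4\ge M/8$.

\emph{Case $d>\sqrt M$: perfect matchings.} Let $k$ be the largest multiple of $4$ with $k\le d-2$, and let $n=\lfloor M/k\rfloor$, so that $kn\ge M/2$. Write $\mathbb R^M=(\mathbb R^k\otimes\mathbb R^n)\oplus\mathbb R^{M-kn}$. Take the $k+2$ generators
\[
B_i=(e_ie_i^\top\otimes\I)\oplus0,\qquad F=(\mathbf 1\mathbf 1^\top\otimes\I)\oplus0,\qquad
W=\bigl(\I\otimes\tfrac1{2n}\diag(1,\dots,n)\bigr)\oplus\diag(-1,-2,\dots).
\]
For a perfect matching of $\{1,\dots,k\}$ with pairs $\{i_p,j_p\}$, $1\le p\le k/2$, consider
\[
\sum_pp\,(B_{i_p}+B_{j_p})+W+tF .
\]
At $t=0$ the only repeated eigenvalues are double, with eigenspaces $\spn\{e_{i_p},e_{j_p}\}\otimes e_l$. The compression of $F$ to each of these has eigenvalues $0$ and $2$. So for small $t>0$ the spectrum is simple, and as $t\to0$ the eigenvectors in the first summand tend to $(e_{i_p}\pm e_{j_p})\otimes e_l/\sqrt2$.

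Suppose that a pair of one matching does not occur in a second matching. Each of its $2n$ limiting vectors $u$ has $\langle u,v\rangle^2\le\frac14$ for every vector $v$ of the second limiting basis, so $1-\sum_v\langle u,v\rangle^4\ge\frac34$. If the matchings share fewer than $k/4$ pairs, the limiting bases therefore satisfy $\Delta^2\ge3kn/8\ge3M/16$. The bound $M/10$ persists for small $t$.

A uniformly random matching contains $k/4$ prescribed disjoint pairs with probability at most $(k/2)^{-k/4}$. Hence it shares at least $k/4$ pairs with a given matching with probability at most $2^{k/2}(k/2)^{-k/4}=(8/k)^{k/4}$. A greedy selection yields at least $(k/8)^{k/4}\ge\exp(c\,d\log M)$ suitable matchings.
\end{proof}

\subsection{The minimax rate}

Define
\[
\mathfrak R(M,d,N,\kappa)=\sup_{\mathcal B}\ \inf_{\widehat V}\ \sup_R\ \E\,C(\widehat V).
\]
Here $\mathcal B$ ranges over generator spaces of dimension at most $d$, and the estimator knows $\mathcal B$ and $\kappa$. The last supremum is over covariances $R=f(A)$ with $A\in\mathcal B$ and $\kappa(R)\le\kappa$.

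\begin{theorem}[Minimax coding penalty]\label{thm:minimax}
Let $M$ exceed an absolute constant, and let $d\ge2$.
\begin{enumerate}[leftmargin=2.4em]
\item[(i)] If $1\le N\le M^2$ and $2\le\kappa\le\sqrt{M/(d\log M)}$, then
\[
c\,\frac{\sqrt{Md\log M}}N\le\mathfrak R(M,d,N,\kappa)\le c'\,\frac{\sqrt{Md\log M}}N .
\]
\item[(ii)] Fix $\kappa\ge2$, and let $d$ depend on $M$. Then $\mathfrak R(M,d,1,\kappa)=o(M)$ if and only if $d\log M=o(M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A matrix that is diagonal in the eigenbasis of a simple-spectrum matrix $A$ is a function of $A$. Apply Proposition~\ref{prop:packing} with $\min\{d,M\}$ in place of $d$, and then Theorem~\ref{thm:lower}. For all $\kappa\ge2$ and $N\ge1$ this gives
\[
\mathfrak R(M,d,N,\kappa)\ge c\,\frac{\sqrt{M\min\{M,d\log M\}}}{N},
\]
which proves the lower bound in (i) and the necessity in (ii). Both remaining statements follow from \eqref{eq:main}. In the range of (i) we have $D\le150\,d\log M$ and $\kappa D\le150\sqrt{Md\log M}$. In (ii) the hypothesis $d\log M=o(M)$ gives $D=o(M)$.
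\end{proof}

For $d=2$ the hard generator space consists of tridiagonal matrices. So the rate $\sqrt{M\log M}/N$ already occurs for a two-generator family inside the Jacobi class studied in~\cite{thornton}.

\subsection{The role of the condition number}

In view of Remark~\ref{rem:free}, one may ask whether the term $\rho D/N$ in \eqref{eq:scalarbound} is needed. The next construction has $D\asymp bN\log\kappa$ and forces a penalty of order $\kappa D/(N\log\kappa)$ on every rule that stays in the library.

\begin{proposition}[Conditioning cannot be ignored]\label{prop:kappa}
Let $\kappa\ge100$ and $N,b\ge1$ be integers. Put $q=\lceil2\kappa^{N/2}\rceil$ and $p=\lceil16\log q\rceil$, and let $M\ge b(\kappa+p)$. There is a library of $q^b$ bases such that every estimator with values in the library has $\E\,C\ge b\kappa/8$ for some $R$ with $\kappa(R)=\kappa$ and $C_\ast=0$.
\end{proposition}

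\begin{proof}
By Hoeffding's inequality for random sign vectors, $\mathbb R^p$ contains $q$ unit vectors whose pairwise inner products are at most $\frac12$ in absolute value. Work first on $\mathbb R^p\oplus\mathbb R^\kappa$. Let $e_1,\dots,e_\kappa$ be the standard basis of the second summand, and put $w=\kappa^{-1/2}\sum_ke_k$. For each chosen vector $v$, let
\[
R_v=\bigl(\kappa\I-(\kappa-1)vv^\top\bigr)\oplus\I .
\]
Let $U_v$ consist of an orthonormal basis of $v^\perp\subset\mathbb R^p$, the vector $w$, and the vectors $e_k+\kappa^{-1/2}(v-w)$. This is an orthonormal eigenbasis of $R_v$.

Now use $U_v$ for $R_{v'}$ with $v'\ne v$. The variances along the basis of $v^\perp$ have product at least $\kappa^{p-2}$, by Hadamard's inequality. The variance along $w$ is $1$. Each of the other $\kappa$ variances is at least $1+\frac34(1-1/\kappa)$. Since $\det R_{v'}=\kappa^{p-1}$, the penalty is at least
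\[
\tfrac12\Bigl[\kappa\log\bigl(1+\tfrac34(1-\tfrac1\kappa)\bigr)-\log\kappa\Bigr]\ge\frac\kappa4 .
\]
The density of the sample under $R_v$ is at most $\kappa^{N/2}$ times its density under $\kappa\I\oplus\I$. Hence no rule identifies a uniformly random $v$ with probability above $\kappa^{N/2}/q\le\frac12$.

Finally, take the direct sum of $b$ such blocks with independent choices of $v$, padded with an identity block. The penalties add, and each block contributes at least $\kappa/8$ in expectation.
\end{proof}

\section{Comparison with the Double-Commutator Pencil}\label{sec:pencil}

Applied to data, the pencil of~\cite{thornton} returns a minimizer of $\Fro{[\widehat R,A]}/\Fro A$ over the nonzero $A\in\mathcal B$. When $N$ is small relative to $M$, this quotient can be dominated by the interaction of each observation with itself.

\begin{proposition}[The sample pencil can need order $M$ observations]\label{prop:pencil}
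For every sufficiently large $M$ divisible by $4$, there are a two-dimensional generator space $\mathcal B$ and a covariance $R=f(A)$, with $A\in\mathcal B$ and $\kappa(R)=3$, such that the following holds for each $N\le cM$. With probability at least $1-10e^{-cM}$, every eigenbasis $V$ of every minimizer of the sample pencil has $C(V)\ge cM$.
\end{proposition}

\begin{proof}
Let $M=4n$, $Z=\diag(1,-1)$ and $F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let $\varepsilon\in(0,1)$ be a small absolute constant. Choose diagonal $n\times n$ matrices $W_1,W_2$ whose $2n$ entries are distinct and lie in $[1,1+\varepsilon]$. Put
\[
A_1=(Z\otimes W_1)\oplus(Z\otimes W_2),\qquad A_2=(F\otimes W_1)\oplus0,\qquad R=(\diag(2,1)\otimes\I_n)\oplus3\I_{2n},
\]
and $\mathcal B=\spn\{A_1,A_2\}$. The matrix $A_1$ is diagonal with simple spectrum, so $R$ is a function of it. Write $A=\cos\theta\,A_1+\sin\theta\,A_2$ and $\gamma=\cos^2\theta$. Since $A_1$ and $A_2$ anticommute, $A^2=\gamma A_1^2+(1-\gamma)A_2^2$.

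Let $X$ be the $M\times N$ data matrix and $G_j=X^\top A^jX$. Expanding the commutator gives
\[
N^2\Fro{[\widehat R,A]}^2=2\tr(G_0G_2)-2\tr(G_1^2).
\]
For a unit vector $z\in\mathbb R^N$ we have $Xz\sim\mathcal N(0,R)$. Fix a symmetric $B$ with $\|B\|\le4$. Bernstein's inequality for the quadratic form $(Xz)^\top B(Xz)$, with a $\frac14$-net of $9^N$ vectors $z$~\cite[Sections~2.8 and~4.4]{vershynin}, gives
\[
\|X^\top BX-\tr(RB)\,\I\|\le\varepsilon n
\]
outside an event of probability $2\cdot9^Ne^{-c'\varepsilon^2n}$. We apply this to $\I$, $A_1$, $A_2$, $A_1^2$ and $A_2^2$. For $N\le cM$ with $c$ small, the total failure probability is at most $10e^{-cM}$.

Up to errors $O(\varepsilon n)$, we have
\[
\tr R=9n,\qquad\tr(RA)=n\cos\theta,\qquad\tr(RA^2)=(3+6\gamma)n,\qquad\Fro A^2=2(1+\gamma)n .
\]
Hence, on the good event and uniformly in $\theta$,
\[
\frac Nn\,\frac{\Fro{[\widehat R,A]}^2}{\Fro A^2}=\frac{9(3+6\gamma)-\gamma}{1+\gamma}+O(\varepsilon)=27+\frac{26\gamma}{1+\gamma}+O(\varepsilon).
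\]
For $\varepsilon$ small enough, every minimizer has $\gamma\le\frac12$. Then $\Fro{[R,A]}^2=2(1-\gamma)\tr W_1^2\ge n$. If $V$ is an eigenbasis of $A$, then $[R,A]=[R-\Pi_VR,A]$. Since $\|A\|\le2$, it follows that $\Fro{R-\Pi_VR}^2\ge n/16$. Lemma~\ref{lem:frob} completes the proof.
\end{proof}

On the same instance, Theorem~\ref{thm:main} gives an expected penalty of $O(\sqrt{M\log M})$ from one observation.

\section{Application: Blind Group Matching from One Observation}\label{sec:groups}

Call a compact group $G\subseteq O(M)$ \emph{multiplicity-free} if $\mathbb R^M$ is a direct sum of pairwise inequivalent real irreducible components. Examples are the cyclic and dihedral groups acting on a cycle, and the automorphism group of a complete binary tree acting on its leaves. Let $\mathcal T_G(R)=\int_GgRg^\top dg$, with $dg$ the Haar probability measure. By Schur's lemma, this symmetric matrix is block diagonal and scalar on each component. The relative asymmetry
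\[
\alpha(G)=\frac{\Fro{R-\mathcal T_G(R)}^2}{\Fro R^2}=\frac1{2\Fro R^2}\int_G\Fro{[R,g]}^2\,dg
\]
lies in $[0,1]$. It is a normalized group average of the squared commutativity residual of~\cite{thornton}, and it vanishes exactly when $R$ is $G$-invariant.

\paragraph{Procedure.} For each candidate $G$, draw an independent uniformly random orthonormal basis of each irreducible component, and let $U_G$ be their union. Given one observation $x$, return a group $\widehat G$ that minimizes $\sum_{u\in U_G}\log|\langle u,x\rangle|$.

\begin{theorem}[Single-observation group matching]\label{thm:groups}
For any library of $L\ge2$ multiplicity-free groups and any $R$ with $\kappa(R)\le\kappa$,
\[
\E\,\alpha(\widehat G)\le c_\kappa\Bigl(\min_G\alpha(G)+\sqrt{\frac{\log L}M}\Bigr),
\]
where $c_\kappa$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Since $\alpha\le1$, we may assume that $\log L\le M$. Normalize $\|R\|=1$, so that $M/\kappa^2\le\Fro R^2\le M$. Put
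\[
h(G)=\Fro{R-\mathcal T_G(R)}^2,\qquad Z(G)=\Fro{R-\Pi_{U_G}R}^2 .
\]
Then $Z(G)\le h(G)$, because $\mathcal T_G(R)$ is diagonal in $U_G$. Condition on the bases, and apply Theorem~\ref{thm:finite}(ii) and Lemma~\ref{lem:frob}. Using $2\sqrt{DC_\ast}\le D+C_\ast$, we obtain a constant $c'_\kappa$ with
\begin{equation}\label{eq:Zbound}
\E\,Z(\widehat G)\le c'_\kappa\Bigl(\min_Gh(G)+\sqrt{M\log L}\Bigr).
\end{equation}

We claim that $\E\,e^{-Z(G)}\le e^{-c\,h(G)}$ for an absolute constant $c\in(0,1]$. Blocks of $R$ between different components contribute equally to $Z$ and $h$, and the random bases are independent. So it suffices to treat one component, of dimension $n\ge2$. Let $H$ be the traceless part of the corresponding diagonal block of $R$, so that $\|H\|\le1$. Put $h=\Fro H^2$, and let $F(O)$ be the Frobenius norm of the off-diagonal part of $O^\top HO$, with $O$ uniform on $SO(n)$.

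For a uniform unit vector $u$ we have $\E(u^\top Hu)^2=2h/(n(n+2))$. Hence $\E F^2=hn/(n+2)\ge h/2$, while $0\le F^2\le h$. By convexity, $\E\,e^{-F^2}\le(1+e^{-h})/2$, which proves the claim for $h$ in any fixed bounded range.

For large $h$, note that $\E F\ge\sqrt h/2$, and that $F$ is $2$-Lipschitz in the Frobenius norm. Concentration on $SO(n)$~\cite[Theorem~5.2.7]{vershynin} gives $\mathbb P(|F-\E F|\ge t)\le2e^{-c'nt^2}$. Taking $t=\sqrt h/4$ yields
\[
\E\,e^{-F^2}\le e^{-h/16}+2e^{-c'h/8},
\]
which proves the claim once $h$ exceeds an absolute constant.

By the claim and Jensen's inequality,
\[
\E\bigl[c\,h(\widehat G)-Z(\widehat G)\bigr]\le\log\sum_G\E\,e^{c\,h(G)-Z(G)}\le\log L .
\]
Combine this with \eqref{eq:Zbound} and divide by $\Fro R^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For well-conditioned Gaussian sources, a small space of generators does replace data, as the experiments of~\cite{thornton} suggested, and it does so down to one observation. The $M$ coefficients of that observation play the part of $M$ repeated measurements. Their variances are unknown and unrelated, but taking logarithms makes each variance an additive term, and the sum of these terms is the coding rate. The price of not knowing the variances is the passage from the parametric rate $d/N$ to $\sqrt{Md\log M}/N$.

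Three questions remain open. The first is computational. The log-energy is not convex in the generator, and we do not know whether the minimax rate can be attained in time polynomial in both $M$ and $d$. The second concerns ill-conditioned sources. Proposition~\ref{prop:kappa} restricts only estimators that stay in the library, and we do not know whether the sample size in Corollary~\ref{cor:twostage} is needed by those that may leave it. The third is group matching when irreducible representations repeat. There the group no longer determines the transform, and the multiplicity blocks must be learned as well.

\end{document}
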